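# On the decay of the redundant spectrum in over-parameterized matrix sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When factorized gradient descent (FGD) fits a $d\times d$ matrix of rank $r$ with $k>r$ columns, its error decays like $1/t$. In the population dynamics, each of the $k-r$ redundant eigenvalues decays at this rate. We show that with $n$ measurements they can decay at many different rates. For $k=d$ and any sensing operator satisfying an identifiability condition, the $j$-th redundant eigenvalue is $t^{-\mu_j+o(1)}$. The exponents $\mu_j\ge1$ are the eigenvalues of the dual solution of a convex program, and do not depend on the initialization or the step size. For Gaussian measurements we find their exact finite-sample law. With isotropic measurements and $r=o(d)$, the exponents follow a clipped semicircle law, and they all equal one only beyond a sharp threshold at $n\approx5d^2/2$. If the measurements also sense the trace, this threshold moves to order $d^3$, and for $n\asymp d$ only $\Theta(d^{2/5})$ redundant eigenvalues decay like $1/t$.

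## 1 Introduction

Let $X^*\in\mathbb R^{d\times d}$ be positive semidefinite (PSD) of rank $r\ge1$. We observe $y_i=\langle A_i,X^*\rangle$ for symmetric sensing matrices $A_1,\dots,A_n$. When $r$ is unknown, one chooses a width $k>r$ and minimizes
$$\mathcal L(F)=\frac1{4n}\sum_{i=1}^n\big(y_i-\langle A_i,FF^\top\rangle\big)^2,\qquad F\in\mathbb R^{d\times k}.$$
With $X_t=F_tF_t^\top$, the FGD iteration is
$$F_{t+1}=F_t-\eta\,\mathcal Q(X_t-X^*)F_t,\qquad \mathcal Q(H)=\frac1n\sum_{i=1}^n\langle A_i,H\rangle A_i. \tag{1}$$

Zhuo, Kwon, Ho and Caramanis (2021) give a local $O(1/t)$ bound for this iteration. They trace the slow rate to the block of $X_t$ orthogonal to $X^*$, that is, to the *redundant eigenvalues* $\lambda_{r+1}(X_t),\dots,\lambda_k(X_t)$. They also observe that sampling changes the rates of the other blocks, which converge linearly in the population but sublinearly for finite $n$.

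Their analysis follows the redundant block through its spectral norm, so it sees only the largest redundant eigenvalue. In the population this loses nothing, because every redundant eigenvalue is asymptotic to $1/(2\eta t)$. This suggests a question about the finite-sample iteration:

*Is every redundant eigenvalue slow? If not, (1) how many are, and (2) how fast do the others vanish?*

**Contribution.** We associate a convex program with the sensing operator and the column space of $X^*$. At full width, the rank $s$ of its solution is the number of slow eigenvalues, and the spectrum of its dual solution lists all the decay exponents (Theorem 1). The same number governs smaller widths. If $k-r\le s$, all redundant eigenvalues are slow for almost every convergent trajectory. If $k-r>s$ and the solution is unique, this fails on an open set of initial points.

For Gaussian measurements, we express both solutions through one random matrix. Its density is explicit and is at most $4\sqrt n$ times that of the Gaussian orthogonal ensemble (Theorem 2). This locates every exponent and yields the phase transitions in Corollaries 1 and 2.

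### 1.1 Related Work

**Works related to the rate of FGD.** Xiong, Ding and Du (2024) prove a polynomial lower bound for symmetric over-parameterization. Chen, Zhang and Zhang (2026) extend the upper bound of Zhuo et al. to balanced asymmetric factorizations and give a tight population example. Sarao Mannelli et al. (2020) and Martin et al. (2024) study the slowdown for quadratic neural networks. To our knowledge, the existing finite-sample rates concern the loss or a norm of the error, and decay laws for individual redundant eigenvalues are known only for population or commuting dynamics. Work on small initialization (Gunasekar et al., 2017; Li et al., 2018; Stöger and Soltanolkotabi, 2021) concerns a different limit. Our Schur complement coordinates are a version of the decompositions in the last two papers.

**Rescaling at a degenerate minimum.** Eliminating the fast variables and rescaling the slow ones is a classical method in geometric analysis (Adams and Simon, 1988). Davis, Drusvyatskiy and Jiang (2024) use the slow manifold of matrix sensing to design adaptive steps. Theorem 1(a) is a preliminary step of this kind.

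**Works related to random convex programs.** The identifiability thresholds below follow from known conic geometry (Gordon, 1988; Amelunxen et al., 2014); see Geyer et al. (2018) for the role of positivity. Up to normalization, the value of our program is the reciprocal of a constant used by Slawski, Li and Hein (2015). The auxiliary problem in Theorem 2 is the one suggested by the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). Truncated semicircle laws also occur in ellipsoid fitting (Maillard and Kunisky, 2024). We need individual eigenvalues and ranks of order $o(d)$, so we compute a density instead of comparing optimal values. This computation is related to those of Amelunxen and Bürgisser (2015) and Asgari, Montanari and Saeed (2025).

### 1.2 Motivating Example

Take $d=k=3$ and $X^*=\mathrm{diag}(1,0,0)$. Measure the three entries of the first row, and add the sensing matrix $\mathrm{diag}(0,1,\mu)$ with $\mu>1$. From $X_0=\mathrm{diag}(1,a_0,b_0)$ with small $a_0,b_0>0$, the iterates stay diagonal:
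$$a_{t+1}=a_t\big(1-\tfrac\eta4(a_t+\mu b_t)\big)^2,\qquad b_{t+1}=b_t\big(1-\tfrac{\eta\mu}4(a_t+\mu b_t)\big)^2 .$$
Hence $a_t\asymp1/t$ and $b_t\asymp t^{-\mu}$. The slow eigenvalue sustains a residual of order $1/t$, and this residual drives the other eigenvalue down at a different power. We will see that random measurements produce a whole spectrum of such powers.

### 1.3 Organization

Section 2 states the results. Section 3 derives the theorems from five lemmas, and Section 4 discusses what remains open. The remaining proofs are in the appendices.

### 1.4 Notations

We write $\mathbb S^d$ for the symmetric matrices with the Frobenius inner product. A standard Gaussian element of $\mathbb S^d$ is called a GOE matrix. Eigenvalues $\lambda_j(\cdot)$ and singular values $\mathrm{sv}_j(\cdot)$ are in decreasing order, and $H_+$ is the positive part of $H$. We set
$$D=d-r,\qquad m=k-r,\qquad p=rd-\tfrac12r(r-1),\qquad \nu=n-p .$$
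Let $\xi$ have the semicircle law on $[-2,2]$, and let $\xi_j$ be its $j/D$ quantile. Put $f_0(a)=\mathbb P(\xi<a)$ and $f_q(a)=\mathbb E(a-\xi)_+^q$ for $q=1,2$.

**Definition 1 (Gaussian sensing matrices).** For $\omega\ge0$, the $\omega$-Gaussian model has independent centered Gaussian matrices $A_i$ with
$$\mathbb E\langle A_i,H\rangle^2=\|H\|_F^2+\omega(\operatorname{tr}H)^2 .$$
We write $w=\omega/(1+\omega r)$.

The case $\omega=0$ is isotropic. The case $\omega=1/2$ has the same second moments as the rank-one measurements $aa^\top/\sqrt2$ with $a\sim N(0,I)$.

## 2 Main Result

Choose an orthonormal basis in which $X^*=\mathrm{diag}(\Lambda,0)$ with $\Lambda\succ0$, and split matrices into blocks accordingly. The redundant block of $H$ is $H_{22}\in\mathbb S^D$. Let $\mathbb T=\{H\in\mathbb S^d:H_{22}=0\}$, which has dimension $p$. Let $\mathcal Q_{\mathbb T}$ be the compression of $\mathcal Q$ to $\mathbb T$.

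**Assumption 1 (Identifiability).** We have $\langle H,\mathcal QH\rangle>0$ for every $H\ne0$ such that $H_{22}\succeq0$ and $\operatorname{rank}H_{22}\le m$.

A restricted isometry property of order $k+r$ with any constant below one implies this assumption. Throughout, the step size satisfies $2\eta\|X^*\|_2\|\mathcal Q_{\mathbb T}\|<1$.

For $Z\in\mathbb S^D$, let $\mathcal E(Z)$ minimize $\langle H,\mathcal QH\rangle$ subject to $H_{22}=Z$. The map $\mathcal E$ is linear, and
$$\mathcal Q(\mathcal E(Z))=\mathrm{diag}(0,\mathcal R(Z)),$$
where the PSD operator $\mathcal R$ is the Schur complement of $\mathcal Q_{\mathbb T}$ in $\mathcal Q$. Our convex program is
$$\min_{W\succeq0}\ \psi(W),\qquad \psi(W)=\tfrac14\langle W,\mathcal R(W)\rangle-\tfrac12\operatorname{tr}W. \tag{2}$$
Its minimizers are exactly the solutions of
$$W\succeq0,\qquad \mathcal R(W)\succeq I,\qquad \mathcal R(W)W=W. \tag{3}$$
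All minimizers give the same matrix $M^*=\mathcal R(W)$. We denote its eigenvalues by $1=\mu_1\le\dots\le\mu_D$. Let $s$ be the least rank of a minimizer, with $s=\infty$ if there is none.

Call a trajectory *regular* if $X_t\to X^*$ and every $F_t$ has rank $k$. Under Assumption 1, almost every $F_0$ with $X_0$ near $X^*$ gives a regular trajectory. For $k=d$, so does almost every $F_0$ in any fixed ball, provided $\eta$ is small enough (Appendix A.6). Call a redundant eigenvalue *slow* if $t\lambda_{r+j}(X_t)$ has a positive limit.

**Theorem 1 (Decay exponents).** *Under Assumption 1, the following hold for regular trajectories.*

*(a) There is a nonzero $W\succeq0$ of rank at most $m$, with $\mathcal R(W)W=W$, such that*
$$2\eta t\,(X_t-X^*)\to\mathcal E(W),\qquad 2\eta t\,\lambda_{r+j}(X_t)\to\lambda_j(W).$$
*Thus exactly $\operatorname{rank}W$ redundant eigenvalues are slow.*

*(b) If $k=d$, then $W$ solves (2) and*
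$$\lambda_{r+j}(X_t)=t^{-\mu_j+o(1)},\qquad j=1,\dots,D. \tag{4}$$
*If the observations are changed to $y_i+\sigma\epsilon_i$, with $\epsilon\in\mathbb R^n$ and $F_0$ fixed, then (4) still holds as $t\to\infty$ and $\sigma t\to0$.*

*(c) For any $k$ and almost every $F_0$, either $\operatorname{rank}W=m$ or $W$ solves (2). In the second case, $\lambda_{r+j}(X_t)\le t^{-\mu_j+o(1)}$. In particular, if $m\le s$, all redundant eigenvalues are slow for almost every $F_0$. If $m>s$, then $W$ solves (2) for a nonempty open set of $F_0$.*

Two remarks follow.

*(1) At full width, the exponents depend only on the design.* They are determined by $\mathcal Q$ and the column space of $X^*$. For the population operator $\mathcal Q=\mathrm{id}$, we get $W=M^*=I$ and recover the common rate $1/(2\eta t)$.

*(2) The late-time bias is toward large nuclear norm.* For $k=d$, the leading error term $\mathcal E(W)/(2\eta t)$ minimizes
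$$\tfrac14\langle H,\mathcal QH\rangle-\tfrac1{4\eta t}\|H_{22}\|_*\quad\text{over } H_{22}\succeq0 .$$
This is least squares with a *negative* nuclear norm penalty. The conclusion holds however small the initialization is.

### 2.1 The exponents under Gaussian measurements

Let $\nu\ge2$. Given $g=(G,\gamma)\in\mathbb S^D\oplus\mathbb R$, define $\ell$, $Y$ and $\tau$ by
$$Y=(\ell I-G)_+,\qquad \|Y\|_F^2+w(\operatorname{tr}Y)^2=\nu-1,\qquad \tau=\ell+\sqrt w\,\gamma+w\operatorname{tr}Y. \tag{5}$$
The middle equation determines $\ell$ uniquely. Let $\mathcal I$ be the event that Assumption 1 holds with $k=d$.

**Theorem 2 (Law of the exponents).** *In the $\omega$-Gaussian model, almost surely, (2) has a unique minimizer $W^*$ on $\mathcal I$ and has none off $\mathcal I$. On $\mathcal I$ there is a random $g=(G,\gamma)$, with $\tau>0$, such that*
$$M^*=I+\frac{(G-\ell I)_+}{\tau},\qquad W^*=\frac n{\tau^2}\,\frac{Y}{\operatorname{tr}Y}. \tag{6}$$
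*For every Borel set $\mathcal B$ and a standard Gaussian $g_0$,*
$$\mathbb P(\mathcal I,\ g\in\mathcal B)\le4\sqrt\nu\ \mathbb P(g_0\in\mathcal B). \tag{7}$$
*Moreover, almost surely on $\mathcal I$, exactly $s$ exponents equal one, and if $m(m+1)/2>\nu$, then $W=W^*$ for almost every regular trajectory.*

Lemma 5 gives the exact density of $g$. In the two corollaries, limits are in probability.

**Corollary 1 (Isotropic measurements).** *Let $\omega=0$, $D\to\infty$ and $2\le\nu\le D^{O(1)}$. Then $s\ge(\frac12-o(1))D$. If $2\nu/D^2\to\alpha\in(\frac12,\infty)$, let $a>0$ solve $f_2(a)=\alpha$. Then $\mathbb P(\mathcal I)\to1$ and*
$$\frac sD\to f_0(a),\qquad \max_j\big|\mu_j-\max(1,\xi_j/a)\big|\to0 .$$
*If $\alpha<5$, then $f_0(a)<1$. If $\alpha>5$, then $\mathbb P(s=D)\to1$.*

| $\alpha$ | $\downarrow1/2$ | $1$ | $2$ | $\ge5$ |
|---|---|---|---|---|
| slow fraction $s/D$ | $1/2$ | $0.64$ | $0.81$ | $1$ |
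| largest exponent $\mu_D$ | $\uparrow\infty$ | $4.39$ | $1.96$ | $1$ |

**Corollary 2 (Measurements that sense the trace).** *Fix $r$ and $\omega,\varepsilon>0$. Let $d\to\infty$ with $n\ge(3r+2/\omega+\varepsilon)d$. Then $\mathbb P(\mathcal I)\to1$.*

*(a) If $n=o(d^3)$, then, uniformly in $j$,*
$$s=(c_0+o(1))\Big(\frac\nu w\Big)^{3/10}d^{1/10},\qquad \mu_j=1+\frac{\xi_j+2+o(1)}{\sqrt{2w\nu/d}-2},$$
*where $c_0=\frac{2^{13/10}}{3\pi}\big(\frac{15\pi}4\big)^{3/5}\approx1.15$.*

*(b) If $n/d^3\to\beta\in(0,\infty)$, then $s/D\to f_0(a)$, where $f_1(a)=\sqrt{2\beta/w}$. This limit is below one if $\beta<2w$. If $\beta>2w$, then $\mathbb P(s=D)\to1$.*

*(3) The population picture needs many more samples than recovery does.* With $n=d(d+1)/2$ isotropic measurements, the linear system already determines $X^*$. Yet at full width about 36% of the redundant eigenvalues vanish faster than $1/t$, and the smallest decays roughly like $t^{-4.39}$. For $\omega>0$, recovery needs order $d$ samples, while the population picture needs order $d^3$.

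*(4) The effect of the width depends on the design.* For $\omega=0$ and $m\le0.49D$, with high probability almost every regular trajectory has only slow redundant eigenvalues. In Corollary 2 with $n\asymp d$, every width $k\ge r+\sqrt{2n}$ gives the same number $s\asymp d^{2/5}$ of slow eigenvalues.

## 3 Proof of the main result

We first analyze the trajectory for a fixed operator, and then study (2) for a random one.

### 3.1 Trajectory analysis

Constants in this part may depend on $\mathcal Q$, $X^*$ and $\eta$. For $X$ near $X^*$, we use the analytic coordinates
$$Z=X_{22}-X_{21}X_{11}^{-1}X_{12},\qquad u=\mathcal P_{\mathbb T}\big(X-X^*-\mathcal E(Z)\big),$$
where $\mathcal P_{\mathbb T}$ is the orthogonal projection onto $\mathbb T$. The matrix $X$ is PSD of rank $k$ exactly when $Z$ is PSD of rank $m$. We write $|u|^2=\langle u,\mathcal Qu\rangle$, and a prime denotes the next iterate.

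**Lemma 1 (One step).** *Near $X^*$, for $Z\succeq0$,*
$$u'=\mathcal Su+O(|u|^2+\|Z\|^2),\qquad Z'=\Gamma Z\Gamma^\top,\qquad \Gamma=I-\eta\mathcal R(Z)+O(|u|+\|Z\|^2).$$
*Both $u'$ and $\Gamma$ are analytic in $(u,Z)$. The linear map $\mathcal S$ is invertible and has norm less than one.*

Once the trajectory stays in this neighborhood, write $Z_t=B_tB_t^\top$ with $B_t\in\mathbb R^{D\times m}$ and $B_{t+1}=\Gamma_tB_t$. Put
$$\Theta_t=\sqrt{2\eta t}\,B_t,\qquad W_t=\Theta_t\Theta_t^\top,\qquad \phi(\Theta)=\psi(\Theta\Theta^\top).$$
Then $\nabla\phi(\Theta)=(\mathcal R(\Theta\Theta^\top)-I)\Theta$.

**Lemma 2 (Rescaled iterates).** *On a regular trajectory, $u_t=O(t^{-2})$, $\operatorname{tr}Z_t\asymp1/t$, and $\Theta_t$ converges to a nonzero critical point $\Theta_\infty$ of $\phi$. If $s\le m$, then $\Theta_\infty\Theta_\infty^\top$ solves (2) for a nonempty open set of $F_0$.*

**Lemma 3 (Perron-type estimate).** *Let $S$ be symmetric and $\varepsilon>0$. There is $\delta>0$ such that, whenever $T\ge1/\delta$ and $\|E_i\|_2\le\delta$, the product*
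$$P=\Big(I+\frac{S+E_{t-1}}{t-1}\Big)\cdots\Big(I+\frac{S+E_T}{T}\Big)$$
*satisfies $|\log\mathrm{sv}_j(P)-\lambda_j(S)\log(t/T)|\le\varepsilon\log(t/T)$ for all $j$.*

**Lemma 4 (Saddles are avoided).** *Outside a null set of $F_0$, regular trajectories satisfy $\nabla^2\phi(\Theta_\infty)\succeq0$.*

These lemmas are proved in Appendix A.

### 3.2 Finite sample analysis

Let $\mathbb H=\mathbb S^D\oplus\mathbb R$, $\mathcal JZ=(Z,\sqrt w\operatorname{tr}Z)$ and $\rho=\sqrt{\nu-1}$. Let $\varphi$ be the standard Gaussian density on $\mathbb H$.

**Lemma 5 (Exact density).** *We have $n\mathcal R=\mathcal J^*\mathsf A^\top\mathsf A\mathcal J$ for a standard Gaussian map $\mathsf A:\mathbb H\to\mathbb R^\nu$. To each minimizer $W$ of (2), associate*
$$x=\frac{\mathcal JW}{\|\mathcal JW\|},\qquad g=\frac{\mathsf A^\top\mathsf Ax}{\|\mathsf Ax\|}-\rho x .$$
*Then (6) holds for $W$. The expected number of minimizers with $g\in\mathcal B$ is*
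$$\int_{\mathcal B\cap\{\tau>0\}}c_\nu\,\mathbb P(N_g=\nu-1)\,\varphi(g)\,dg,\qquad c_\nu\le4\sqrt\nu. \tag{8}$$
*Here $N_g$ is the sum of a Poisson variable of mean $\tau\operatorname{tr}Y$ and independent Bernoulli variables.*

Appendix B contains the proof, the value of $c_\nu$ and the Bernoulli parameters.

### 3.3 Proofs of the theorems

**Proof of Theorem 1.** (a) Let $W=\Theta_\infty\Theta_\infty^\top$. Criticality gives $\mathcal R(W)W=W$. By Lemma 2, $X_t-X^*=\mathcal E(Z_t)+O(t^{-2})$, which gives the first limit. The matrix $X_t$ is congruent to $\mathrm{diag}((X_t)_{11},Z_t)$ through a matrix tending to $I$. Hence $\lambda_{r+j}(X_t)=(1+o(1))\lambda_j(Z_t)$, which gives the second limit.

(b) Put $M=\mathcal R(W)$, so that $\Gamma_t=I-(M+o(1))/(2t)$. We have $Z_t=PZ_TP^\top$ with $P=\Gamma_{t-1}\cdots\Gamma_T$. Since $Z_T$ is invertible, $\lambda_j(Z_t)$ is within constant factors of $\mathrm{sv}_j(P)^2$. Apply Lemma 3 with $S=-M/2$ and arbitrarily small $\varepsilon$. It shows that the decay exponent of $\lambda_j(Z_t)$ is the $j$-th smallest eigenvalue of $M$.

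Since $\operatorname{tr}Z_t\asymp1/t$, the smallest eigenvalue of $M$ is one. Thus (3) holds, $M=M^*$, and (4) follows. The noisy case is treated in Appendix A.5.

(c) If $\operatorname{rank}W<m$, take a unit vector $v\in\ker\Theta_\infty$. The Hessian of $\phi$ in the direction $xv^\top$ equals $x^\top(M-I)x$. By Lemma 4, $M\succeq I$ outside a null set of $F_0$, so (3) holds. The eigenvalue bound follows from $\lambda_j(Z_t)\le\|Z_T\|_2\,\mathrm{sv}_j(P)^2$ and Lemma 3. If $m\le s$, no minimizer has rank below $m$, so $\operatorname{rank}W=m$. The last assertion is part of Lemma 2. ∎

**Proof of Theorem 2.** Almost surely $\mathcal Q_{\mathbb T}\succ0$, because $n>p$. On $\mathcal I$, the function $\psi$ is coercive on the PSD cone and has a minimizer. Conversely, suppose a minimizer exists. Then $Z\succeq0$ and $\mathcal R(Z)=0$ imply $\operatorname{tr}Z\le\langle M^*,Z\rangle=0$, so $\mathcal I$ holds.

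By (8), the set of minimizers is almost surely finite. Being convex, it has at most one point. Lemma 5 now gives (6) and (7).

If $\ell=\lambda_j(G)$, then $\|\mathcal J(\lambda_j(G)I-G)_+\|=\rho$. The left side is positively homogeneous of degree one in $G$, so this equation defines a null set. By (6) and (7), exactly $s$ exponents equal one almost surely.

For the last assertion we use a dimension count, as in Boumal et al. (2016). The symmetric matrices with an eigenvalue of multiplicity at least $m$ form a semialgebraic cone of codimension $m(m+1)/2-1\ge\nu$. The range of $\mathcal R$ is spanned by $\nu$ independent nondegenerate Gaussian matrices, so almost surely it meets this cone only at zero. A limit $W$ of rank $m$ would make $\mathcal R(W)$ a nonzero element of the cone. Hence $\operatorname{rank}W<m$, and Theorem 1(c) applies. ∎

The corollaries are proved in Appendix C.

## 4 Discussion

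At full width, the $1/t$ rate is the slowest of a spectrum of rates, and one convex program determines all of them. We close with three questions that our results leave open.

**What happens at intermediate widths?** Suppose $s<m<D$ and $m(m+1)/2\le\nu$. We prove that an open set of initial points has exactly $s$ slow eigenvalues. We do not exclude other open sets on which all $m$ are slow. These would correspond to non-global second-order critical points of $\phi$.

**When do the power laws set in?** Theorem 1 takes $t\to\infty$ for a fixed instance, and the corollaries then describe large instances. We give no bound on the length of the transient. With noise, our result covers $t\ll1/\sigma$, and $1/\sigma$ is the scale on which Zhuo et al. reach the statistical error.

**Do the laws extend beyond Gaussian measurements?** Theorem 1 applies to every design satisfying Assumption 1, but Theorem 2 uses Gaussianity. In particular, we have not proved the $d^{2/5}$ law for rank-one measurements.

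## Appendix A. Proofs for the trajectory analysis

### A.1 Proof of Lemma 1

Put $h=|u|+\|Z\|$. Since $X-X^*=\mathcal E(Z)+u+O(h^2)$,
$$\mathcal Q(X-X^*)=\mathrm{diag}(0,\mathcal R(Z))+\mathcal Qu+O(h^2).$$
Let $K=I-\eta\mathcal Q(X-X^*)$, so that $X'=KXK$. The first term on the right annihilates $X^*$. Therefore
$$X'-X=-\eta\mathcal Nu+O(h^2),\qquad \mathcal Nu=(\mathcal Q_{\mathbb T}u)X^*+X^*(\mathcal Q_{\mathbb T}u)\in\mathbb T .$$
It follows that $Z'-Z=O(h^2)$ and $u'=\mathcal Su+O(h^2)$, where $\mathcal S=I-\eta\mathcal N$. The map $\mathcal N$ is a product of two positive definite operators on $\mathbb T$. It is self-adjoint for $|\cdot|$, with spectrum in $(0,2\|X^*\|_2\|\mathcal Q_{\mathbb T}\|]$. So the spectrum of $\mathcal S$ lies in $(0,1)$.

Next let $\Sigma=X_{11}$, $L=X_{21}\Sigma^{-1}$ and $Z=BB^\top$. Put $J_1=K_{11}+K_{12}L$ and $J_2=K_{21}+K_{22}L$. Then $X'=\Phi\Phi^\top$ with
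$$\Phi=\begin{pmatrix}J_1\Sigma^{1/2}&K_{12}B\\ J_2\Sigma^{1/2}&K_{22}B\end{pmatrix}.$$
A factor of the Schur complement $Z'$ is obtained by applying the second block row of $\Phi$ to an orthonormal basis of the kernel of the first. With $N=\Sigma^{-1/2}J_1^{-1}K_{12}$, such a basis is
$$\begin{pmatrix}-NB\\ I\end{pmatrix}(I+B^\top N^\top NB)^{-1/2}.$$
The resulting factor is $\Gamma B$, where
$$\Gamma=(K_{22}-J_2J_1^{-1}K_{12})(I+ZN^\top N)^{-1/2}$$
and the last factor is defined by its power series. Since $J_2$, $K_{12}$ and $N$ are $O(h)$, we have $\Gamma=K_{22}+O(h^2)$. This is the stated expansion. ∎

### A.2 Proof of Lemma 2

Let $z=\operatorname{tr}Z$. Assumption 1 and compactness give $\langle Z,\mathcal RZ\rangle\asymp z^2$ for PSD $Z$ of rank at most $m$. In a small neighborhood of $X^*$, Lemma 1 gives $q\in(0,1)$ such that
$$|u'|\le q|u|+C_1z^2,\qquad z'=z-2\eta\langle Z,\mathcal RZ\rangle+O(z|u|+z^3). \tag{9}$$
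Shrink the neighborhood so that $z'^2\ge\sqrt q\,z^2$. Then
$$|u'|/z'^2\le\sqrt q\,|u|/z^2+C_1/\sqrt q .$$
Choose $C_2$ with $\sqrt q\,C_2+C_1/\sqrt q<C_2$, and then choose $\bar z$ small. Every regular trajectory enters the region
$$\Omega=\{|u|<C_2z^2,\ 0<z<\bar z\}.$$
On $\Omega$, (9) gives $c\le1/z'-1/z\le C$ with $c>0$. Hence $\Omega$ is forward invariant, $z_t\asymp1/t$ and $u_t=O(t^{-2})$.

Thus $\Theta_t$ is bounded and bounded away from zero, and
$$\Theta_{t+1}=\sqrt{1+1/t}\;\Gamma_t\Theta_t=\Theta_t-\tfrac1{2t}\nabla\phi(\Theta_t)+e_t,\qquad e_t=O(t^{-2}).$$
Taylor's formula and Young's inequality give, for large $t$,
$$\phi(\Theta_{t+1})\le\phi(\Theta_t)-\tfrac1{4t}\|\nabla\phi(\Theta_t)\|^2+Ct\|e_t\|^2. \tag{10}$$
Set $\chi_t=(\Theta_t,1/t)$ and $\tilde\phi(\Theta,y)=\phi(\Theta)+C_3y^2$ with $C_3$ large. Then
$$\tilde\phi(\chi_t)-\tilde\phi(\chi_{t+1})\ge\frac ct\big(\|\nabla\phi(\Theta_t)\|^2+t^{-2}\big)\ge c'\,\|\nabla\tilde\phi(\chi_t)\|\,\|\chi_{t+1}-\chi_t\| .$$
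A bounded sequence along which an analytic function strictly decreases and obeys the last bound is convergent (Absil, Mahony and Andrews, 2005). The limit is critical because $\sum_t\|\nabla\phi(\Theta_t)\|^2/t<\infty$.

Now suppose $s\le m$, so that $\min\phi=\min_{W\succeq0}\psi$. Label the initial time by a large $t_0$. Start in $\Omega$ with $\Theta_{t_0}$ of rank $m$ and close to a fixed minimizer of $\phi$. These conditions hold on a nonempty open set of initial points, and the resulting trajectories are regular.

We have $tz_t\le\max(t_0z_{t_0},1/c)$, so the constants above do not depend on $t_0$. Hence $\phi(\Theta_\infty)\le\phi(\Theta_{t_0})+C_3t_0^{-2}$, which can be made arbitrarily close to $\min\phi$. A polynomial has finitely many critical values, so $\Theta_\infty$ is then a minimizer. ∎

### A.3 Proof of Lemma 3

Each factor has norm at most $1+(\lambda_1(S)+\delta)/i$. This gives the upper bound for $j=1$.

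For the lower bound, split a vector as $x_++x_-$, with $x_+$ in the top eigenspace of $S$ and $x_-$ orthogonal to it. If $4\delta$ is smaller than the gap below $\lambda_1(S)$, each factor preserves the cone $\|x_-\|\le\|x_+\|$. On this cone it multiplies $\|x_+\|$ by at least $1+(\lambda_1(S)-2\delta)/i$. Starting with $x_-=0$ gives the lower bound.

Apply the same argument to the $j$-th exterior powers. Their factors have the same form, with perturbations $O(\delta)$ and a symmetric leading term whose top eigenvalue is $\lambda_1(S)+\dots+\lambda_j(S)$. This estimates $\mathrm{sv}_1(P)\cdots\mathrm{sv}_j(P)$, and taking ratios completes the proof. ∎

### A.4 Proof of Lemma 4

Let $\bar\Theta$ be a critical point whose Hessian has negative eigenvalues, all at most $-2\kappa<0$. Put $v=t^{3/2}u$ and consider the convex box $|v|\le1$, $\|\Theta-\bar\Theta\|\le\delta$. By Lemma 1, the step at time $t$ has the following derivatives on this box:
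$$\frac{\partial v'}{\partial v}=\mathcal S+O(t^{-1}),\qquad \frac{\partial v'}{\partial\Theta}=O(t^{-1/2}),$$
$$\frac{\partial\Theta'}{\partial v}=O(t^{-3/2}),\qquad \frac{\partial\Theta'}{\partial\Theta}=I-\frac{\nabla^2\phi(\Theta)}{2t}+O(t^{-3/2}).$$

Consider the difference of two orbits in the box. Let $x$ be the norm of its $\Theta$-component in the negative eigenspace of $\nabla^2\phi(\bar\Theta)$. Let $y$ be the norm of the remaining $\Theta$-component, and $\zeta$ the norm of the $v$-component. For any $\varepsilon>0$, small $\delta$ and large $t$ give
$$x'\ge(1+\tfrac\kappa t)x-\tfrac\varepsilon t(x+y+\zeta),\qquad y'\le y+\tfrac\varepsilon t(x+y+\zeta),\qquad \zeta'\le q\zeta+\varepsilon(x+y).$$
Take $6\varepsilon\le\kappa$ and $q+2\varepsilon\le1$. The cone $x\ge\max(y,\zeta)$ is then invariant, and within it a nonzero $x$ grows without bound.

Consider the closed set of states at a large time $T$ whose orbits never leave the box. By the preceding argument, it meets each translate of the negative eigenspace at most once. It is null by Fubini's theorem.

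The interiors of countably many boxes cover all such $\bar\Theta$, and $v_t\to0$ by Lemma 2. The map $(u,B)\mapsto(u',\Gamma B)$ is a diffeomorphism near the origin. So, among pairs $(u,B)$ whose orbits stay near the origin and converge to it, those with $\nabla^2\phi(\Theta_\infty)\not\succeq0$ form a null set. This set is invariant under $B\mapsto BO$ for orthogonal $O$. At full rank, both $(u,B)\mapsto X$ and $F\mapsto X$ are submersions into the manifold of PSD matrices of rank $k$. The corresponding set of $F$ is therefore null.

Finally, the map (1) is polynomial. Its Jacobian is invertible when $FF^\top=X^*$, since there $\|\nabla^2\mathcal L\|\le2\|X^*\|_2\|\mathcal Q_{\mathbb T}\|<1/\eta$. Its Jacobian is thus invertible almost everywhere, so preimages of null sets are null. Pulling back to time zero proves the lemma. ∎

### A.5 The noisy case of Theorem 1(b)

Noise changes $K$ in A.1 by $O(\sigma)$, so both remainders in Lemma 1 gain a term $O(\sigma)$. Fix a large $T$. By continuity, for small $\sigma$ we have $u_T=O(T^{-2})$ and $\phi(\Theta_T)\le\min\phi+\delta_T$, where $\delta_T\to0$ as $T\to\infty$. Also, $Z_T$ stays close to a fixed invertible matrix.

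The set $\{\phi\le\min\phi+1\}$ is compact. While $\Theta_t$ lies in it, the recursion for $u_t$ shows that $u_t$ and $e_t$ are $O(t^{-2}+\sigma)$, with constants independent of $T$. Summing (10) gives
$$\phi(\Theta_t)-\min\phi\le\delta_T+O(T^{-2}+\sigma^2t^2).$$
Hence $\Theta_t$ stays in this set as long as $\sigma t$ is small.

For a minimizer $W$, (3) gives
$$\psi(W_t)-\psi(W)\ge\tfrac14\langle W_t-W,\mathcal R(W_t-W)\rangle .$$
So $\mathcal R(W_i)-M^*$ is uniformly small for $T\le i\le t$, once $T$ is large and $\sigma t$ is small. Since
$$\Gamma_i=I-\frac{\mathcal R(W_i)+O(1/i+\sigma i)}{2i},$$
Lemma 3 gives (4) as before. ∎

### A.6 Regular trajectories are typical

Preimages of null sets under (1) are null, so almost every $F_0$ keeps rank $k$ forever. By (9), for a small constant $c>0$, the function $z+c|u|$ decreases near $X^*$ by at least a constant times $z^2+|u|$. This proves local convergence.

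For $k=d$, global convergence follows from a standard argument. Assumption 1 gives $\mathcal L(F)\ge c\|FF^\top-X^*\|_F^2$. For initial points in a fixed ball and small $\eta$, the iterates are therefore bounded and converge to a critical point (Absil et al., 2005).

At a non-global critical point, $\mathcal Q(X-X^*)F=0$, and convexity in $X$ forces $\mathcal Q(X-X^*)\not\succeq0$. Thus $F$ is singular, and some direction $xv^\top$ with $Fv=0$ has negative curvature. Gradient descent with a small step converges to such points only from a null set (Lee et al., 2019). ∎

## Appendix B. Proof of Lemma 5

**Reduction.** Let $\mathcal E_0(Z)$ minimize $\|H\|_F^2+\omega(\operatorname{tr}H)^2$ subject to $H_{22}=Z$. The minimum is
$$\|Z\|_F^2+w(\operatorname{tr}Z)^2=\|\mathcal JZ\|^2 .$$
The measurements of $\mathbb T$ and of the range of $\mathcal E_0$ are uncorrelated, hence independent. Minimizing the empirical form over $\mathbb T$ projects the latter measurements onto an independent subspace of dimension $n-p$. This gives $n\mathcal R=\mathcal J^*\mathsf A^\top\mathsf A\mathcal J$.

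**Parametrization.** Let $W$ satisfy (3). Define
$$v=\|\mathsf Ax\|>0,\qquad e=\frac{\mathsf Ax}v,\qquad b=\mathsf A^\top e,\qquad Y=\frac{\rho W}{\|\mathcal JW\|},\qquad \tau=\frac n{v\|\mathcal JW\|}.$$
Then $b=g+\mathcal JY$ and $\mathcal J^*b=\tau M^*$. Setting $\ell=\tau-\sqrt w\gamma-w\operatorname{tr}Y$, we obtain
$$G-\ell I=\tau(M^*-I)-Y .$$
The two matrices on the right are PSD and have zero product. They are therefore the positive and negative parts of $G-\ell I$, and (5) holds. In particular,
$$x=\mathcal JY/\rho,\qquad b=g+\rho x,\qquad v=\langle b,x\rangle=\tau\operatorname{tr}Y/\rho \tag{11}$$
are functions of $g$, and (6) follows.

Conversely, take $g$ with $\tau>0$ and a unit vector $e\in\mathbb R^\nu$. Define $x,b,v$ by (11), and take any $\mathsf A_\perp$ with $e^\top\mathsf A_\perp=0$ and $\mathsf A_\perp x=0$. For
$$\mathsf A=eb^\top+\mathsf A_\perp,$$
the matrix $W$ in (6) satisfies (3). So the triples $(g,e,\mathsf A_\perp)$ are in bijection with the pairs $(\mathsf A,W)$ in which $W$ is a minimizer.

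By Weyl's inequality, $\ell$ is Lipschitz in $G$. The parametrization is thus locally Lipschitz, and the area formula applies.

**Jacobian.** Represent $\mathsf A_\perp$ by a matrix $\Xi$ in local orthonormal frames of $e^\perp$ and $x^\perp$. Differentiating $\mathsf A^\top e=b$ and $\mathsf Ax=ve$ gives
$$(d\mathsf A)^\top e=db-\mathsf A_\perp^\top de,\qquad (I-ee^\top)(d\mathsf A)x=v\,de-\mathsf A_\perp dx .$$
The remaining block of $d\mathsf A$ is $d\Xi$ plus terms in $dg$ and $de$. Put $E=-\rho\,\partial x/\partial g$, so that $\partial b/\partial g=I-E$. Eliminating $de$ shows that the Jacobian is
$$v^{\nu-1}\,\big|\det\big(I-E+(\rho v)^{-1}\mathsf A_\perp^\top\mathsf A_\perp E\big)\big|. \tag{12}$$
The operator in (12) differs from $I$ by a map into $x^\perp$. Its determinant may therefore be computed on $x^\perp$.

We next identify $E$ on $x^\perp$. Let $\Pi$ be the projection onto the cone $\mathcal C=\{\mathcal JZ:Z\succeq0\}$, and put $h=(\tau I,0)-g$. The matrix $\mathcal J^*(h-\mathcal JY)=-(G-\ell I)_+$ is negative semidefinite and orthogonal to $Y$. Hence $\rho x=\Pi(h)$.

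In general, $\Pi(H,y)=\mathcal J(H+\theta I)_+$, where $\theta+w\operatorname{tr}(H+\theta I)_+=\sqrt w\,y$. By the implicit function theorem, $\Pi$ is smooth near $h$ unless $\ell$ is an eigenvalue of $G$. This exception is a null set, by the homogeneity argument in Section 3.3.

The derivative $P$ of $\Pi$ at $h$ is symmetric, with $0\preceq P\preceq I$ and $Px=x$. Differentiation gives
$$\rho\,dx=P\big((I,0)\,d\tau-dg\big).$$
Pairing with $x$ yields $(\operatorname{tr}Y/\rho)\,d\tau=\langle x,dg\rangle$. Thus $d\tau=0$ for $dg\perp x$, and $E=P$ on $x^\perp$.

Let $p_i\in[0,1]$ be the eigenvalues of $P$ on $x^\perp$. These are the Bernoulli parameters in the lemma. For an index set $S$, put $\pi_S=\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i)$. In an eigenbasis of $P$, the determinant in (12) expands as
$$\sum_S\pi_S\,(\rho v)^{-|S|}\det\big[(\Xi^\top\Xi)_{SS}\big].$$
Every term is nonnegative, so the absolute value can be dropped.

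**Integration.** The matrix $\Xi$ has $\nu-1$ rows. For standard Gaussian $\Xi$,
$$\mathbb E\det\big[(\Xi^\top\Xi)_{SS}\big]=\frac{(\nu-1)!}{(\nu-1-|S|)!},$$
which is read as zero if $|S|>\nu-1$. Also,
$$\|\mathsf A\|_F^2=\|b\|^2+\|\Xi\|_F^2,\qquad \|b\|^2=\|g\|^2+2\rho v-\rho^2 .$$
Integrating the Gaussian density of $\mathsf A$ against (12), over $\Xi$ and $e$, leaves
$$c_\nu\,\varphi(g)\sum_{|S|\le\nu-1}\pi_S\,e^{-\rho v}\frac{(\rho v)^{\nu-1-|S|}}{(\nu-1-|S|)!}.$$
The sum is $\mathbb P(N_g=\nu-1)$, because $\rho v=\tau\operatorname{tr}Y$.

With $a=(\nu-1)/2$ and $\Gamma$ now denoting the gamma function, the constant is
$$c_\nu=(2\pi)^{-a}\,\frac{2\pi^{\nu/2}}{\Gamma(\nu/2)}\,(\nu-1)!\,\rho^{1-\nu}e^{\rho^2/2}=2\,\Gamma(a+1)\,e^aa^{-a}\le2\sqrt{\pi\nu}.$$
The last two steps use the duplication formula and Stirling's bound. This proves (8). ∎

## Appendix C. Concentration bounds and proofs of the corollaries

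**Identifiability.** Almost surely, $\mathcal I$ is the event $\ker\mathsf A\cap\mathcal C=\{0\}$. Let $\mathcal C^\circ$ be the polar cone and $\delta=\mathbb E\operatorname{dist}(g_0,\mathcal C^\circ)^2$. Gordon's theorem gives
$$\mathbb P(\mathcal I)\ge1-\exp\big(-\tfrac12(\sqrt{\nu-1}-\sqrt\delta)_+^2\big).$$
For $w=0$, self-duality of the PSD cone gives $\delta=D(D+1)/4$. For $w>0$, the point $(G,-\lambda_1(G)/\sqrt w)$ lies in $\mathcal C^\circ$, so $\delta\le(2+o(1))D/w$. Since $1/w=r+1/\omega$, the hypothesis of Corollary 2 gives $\nu\ge(2/w+\varepsilon)d$. Both claims that $\mathbb P(\mathcal I)\to1$ follow.

**Eigenvalue locations.** Let $\hat\xi_1\le\dots\le\hat\xi_D$ be the eigenvalues of $G/\sqrt{D/2}$. For a standard Gaussian $g$, the bounds
$$\max_j|\hat\xi_j-\xi_j|\le D^{-3/5},\qquad|\gamma|\le D^{1/4}$$
fail with probability smaller than any power of $1/D$. The first bound follows from eigenvalue rigidity (Erdős, Yau and Yin, 2012). Since $\nu$ is polynomial in $D$, (7) shows that both bounds hold for our $g$ outside an event of vanishing probability.

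Let $\hat f_q$ be the empirical version of $f_q$, and put $\hat a=\ell/\sqrt{D/2}$. Then (5) and (6) become
$$\hat f_2(\hat a)+wD\hat f_1(\hat a)^2=\frac{2(\nu-1)}{D^2},\qquad s=D\hat f_0(\hat a),\qquad \mu_j=1+\frac{(\hat\xi_j-\hat a)_+}{\tau/\sqrt{D/2}}. \tag{13}$$
The functions $\hat f_q$ converge locally uniformly to $f_q$.

**Proof of Corollary 1.** Off $\mathcal I$ we have $s=\infty$. On $\mathcal I$ we have $\ell=\tau>0$, so $s\ge D\hat f_0(0)=(\frac12-o(1))D$.

If $2\nu/D^2\to\alpha$, then (13) and the strict monotonicity of $f_2$ on $[-2,\infty)$ give $\hat a\to a$. Moreover, $\mu_j=\max(1,\hat\xi_j/\hat a)$. Finally, $f_2(0)=1/2$ and $f_2(2)=5$. So $0<a<2$ when $\frac12<\alpha<5$. When $\alpha>5$, we have $a>2$, and $\hat a$ exceeds every $\hat\xi_j$ with probability tending to one. ∎

**Proof of Corollary 2.** For (b), divide the first equation in (13) by $D$. This gives $w\hat f_1(\hat a)^2\to2\beta$, and hence $\hat a\to a$. Since $f_1(2)=2$, the threshold is $\beta=2w$.

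For (a), note that the semicircle density at $-2+x$ is $(1+o(1))\sqrt x/\pi$ as $x\downarrow0$. Rigidity gives
$$\hat f_0(a)=f_0\big(a+O(D^{-3/5})\big)+O(1/D),$$
and $\hat f_0$ vanishes below $-2-D^{-3/5}$. Integrating, for $D^{-1/2}\le x=o(1)$,
$$\hat f_0(-2+x)\sim\frac2{3\pi}x^{3/2},\qquad \hat f_1(-2+x)\sim\frac4{15\pi}x^{5/2},\qquad \hat f_2(-2+x)=O(x^{7/2}).$$
In this range $\hat f_2=o(D\hat f_1^2)$. Define $x_*$ by
$$\frac4{15\pi}x_*^{5/2}=\sqrt{\frac{2\nu}{wD^3}} .$$
Then $cD^{-2/5}\le x_*=o(1)$, so (13) and monotonicity give $\hat a+2\sim x_*$. Hence $s\sim\frac2{3\pi}Dx_*^{3/2}$, which is the stated formula.

We also obtain $\operatorname{tr}Y\sim\sqrt{\nu/w}$, so
$$\frac{\tau}{\sqrt{D/2}}=(1+o(1))\sqrt{2w\nu/D}-2 .$$
The square root is bounded below by a constant larger than $2$. Substituting in (13) gives the formula for $\mu_j$. ∎
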